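# FedCover: What Are Channel Measurements From Unknown Positions Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated region classification, $K$ base stations (BSs) see the same regions from different positions, and each holds only $n$ samples per region. We ask how much the samples of the other BSs are worth when the positions are not given. For convex regions and channels that reveal the relative position of the transmitter, the minimax classification error is of order $(Kn)^{-2/3}+1/n$. Collaboration is therefore fully efficient up to $K=\sqrt n$ and saturates there. In the same range, training on the pooled data followed by any local fine-tuning makes $K$ datasets worth at most $O(\log K)$ datasets in the worst case. Knowledge of the shape of a region keeps improving beyond $K=\sqrt n$. For regions with rounded corners, the minimax shape error is of order $(Kn)^{-2/3}+(Kn^2)^{-2/5}+(Kn^3)^{-1/3}$ for all $K\ge1$ and $n\ge3$, with no logarithmic factors.

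## I. Introduction

A BS can authenticate a transmitter by inferring from the channel which region the transmitter occupies. Piana, Rini, and Tomasin [1] study this task when each BS has few labeled measurements. Their algorithm, FedSwitch, trains a common model by federated averaging (FedAvg) and then fine-tunes it locally.

Their analysis treats the disagreement between BSs as an arbitrary mismatch of distributions. In their scenario, however, it has a specific cause: the BSs observe the same regions from different positions, and the algorithm is not told those positions. *How much are the other $K-1$ datasets then worth?* We answer this question up to constant factors.

**Relevant Literature:** Three lines of work are closest.

*Personalized Learning.* For smooth, strongly convex losses whose local optima lie in a ball, Chen *et al.* [2] show that either FedAvg or local training is minimax rate optimal. Under further conditions, so is FedAvg with fine-tuning. These conclusions fail in our setting. The principle that shared structure costs $K$ times less per task is due to Baxter [3]. Ben-David and Schuller [4] develop it for tasks related by transformations. Our classification upper bound is a sharp instance of this principle.

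*Convex Set Estimation.* From $m$ uniform points in a common frame, a planar convex set can be estimated at the minimax rate $m^{-2/3}$ [5]. If each point has its own Gaussian shift, the rate is only logarithmic [6]. The exponent $2/5$ arises for noisy support functions [7]. In our problem each *group* of points shares a shift.

*Recovery Up to Translation.* The law of the difference of two uniform points determines a planar convex body up to translation and reflection [8]. Consistent reconstructions from noisy values of its density are given in [9]. Rates are known for shifted signals in Gaussian noise [10], [11], and [11] shows the role of third-order correlations. We know of no earlier minimax rate for a convex set observed through groups of points with unknown shifts.

**Contributions:**

- Secs. II and III – **Model.** We formulate region classification with unknown BS positions, and define the rules that collaborate only through pooled data.
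- Sec. IV – **Proposed Solution: FedCover.** The BSs find the smallest candidate shape that covers every local sample after translation. Each BS then personalizes two parameters.
- Sec. V – **Limits of collaboration.** Th. 1 shows that FedCover is rate optimal for classification. Th. 2 shows that pooling and fine-tuning can be polynomially worse. Th. 3, the main result, gives the three regimes of shape recovery.

*Notation:* $\mathbb B$ is the closed unit disc, $|Q|$ is area, and $d_H$ is Hausdorff distance. $D(Q,R)$ is the area of the symmetric difference, and $\Delta(Q,R)=\inf_t D(Q,R+t)$. TV is total variation, and $H^2=\int(\sqrt p-\sqrt{p'})^2$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $N,\Lambda,r$ below.

## II. Problem Setting: Region Classification From Unknown Positions

There are $N\ge1$ disjoint regions in the plane, and BS $k$ is at $s_k$. For each region, BS $k$ receives $n$ labeled samples $p-s_k$, where $p$ is uniform on that region. All samples are independent. Both the regions and the positions are unknown.

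This idealizes the channel of [1], with equally oriented arrays. Without noise or scattering, the amplitude gives the distance to a transmitter in front of the array, and the phases give its direction.

### A. Performance Evaluation

Let $R$ be the region of the legitimate transmitter, Alice. Any of the $N$ regions can play this role. BS $k$ outputs a set $A_k$ of relative positions that it accepts. The *classification risk* is
$$\mathcal E_{\rm cls}=\inf\ \sup\ \max_k\ \mathbb E\,D(A_k,R-s_k).$$
The infimum is over all procedures, and the supremum is over regions and positions.

This loss combines false alarms and missed detections. If the attacker is uniform on $\mathcal A\setminus R$, where $\mathcal A$ contains $R$ and $A_k+s_k$, the loss equals $|R|P_{\rm FA}+|\mathcal A\setminus R|P_{\rm MD}$.

What the BSs have in common is $R$ up to translation. We measure how well the network can learn it by the *shape risk*
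$$\mathcal E_{\rm shp}=\inf\ \sup\ \mathbb E\,\Delta(\hat R,R).$$

## III. Learning Framework: Pooling and Personalization

Suppose that all BSs use the same acceptance set. By the triangle inequality and (G2) in Appendix A, one of them has error $\gtrsim\min(1,\max_{k,l}|s_k-s_l|)$. Personalization is thus necessary.

The *pooled dataset* is the multiset of all samples, with region labels but without BS indices. A *pooled rule* computes $A_k$ from the pooled dataset and the dataset of BS $k$, in any way.

The global empirical risk minimized by FedAvg depends only on the pooled dataset. Minimizing it and then fine-tuning locally is therefore a pooled rule, whatever the architecture and the fine-tuning method. The Global and Single baselines of [1] are also pooled rules.

## IV. Proposed Solution: FedCover

Set $\eta=(Kn)^{-2/3}$. Take a finite family $\mathcal N_\eta$ that approximates every admissible region, up to translation, within Hausdorff distance $\eta$ (see (G4)). The *candidates* are the sets $Q+\eta\mathbb B$ with $Q\in\mathcal N_\eta$.

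### A. Collaborative Phase

The server announces the candidates in a fixed order of nondecreasing area. Each BS replies with one bit, which says whether a translate of the candidate contains all its samples from Alice's region. The first unanimously accepted candidate is $\hat R$.

### B. Personalized Phase

BS $k$ takes as $A_k$ any translate of $\hat R$ that contains those samples.

## V. Performance Analysis

**Assumptions:** Fix $\Lambda\ge2$ and $0<r\le1/2$, and let $K\ge1$ and $n\ge3$. The regions belong to one of two classes.

1. *Convex regions:* $\mathcal C$ consists of the compact convex sets that have diameter at most $\Lambda$ and contain a disc of radius $1/2$.
2. *Rounded regions:* $\mathcal C_r$ consists of the members of $\mathcal C$ of the form $R^\circ+r\mathbb B$, with $R^\circ$ compact and convex. Flat sides are allowed.

**On the Value of Collaboration:** A BS working alone has error of order $n^{-2/3}$. With known positions, $K$ BSs would reach $(Kn)^{-2/3}$.

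**Theorem 1 (Classification).** *On both $\mathcal C$ and $\mathcal C_r$,*
$$\mathcal E_{\rm cls}\asymp (Kn)^{-2/3}+n^{-1},$$
*and FedCover attains this rate.*

*Proof:* See Appendix B.

The guarantee does not depend on the distances between BSs. It holds even when the TV distances in [1, Th. 2] equal one.

**On the Cost of Pooling:** Almost all of this gain can disappear when the BS indices are forgotten.

**Theorem 2 (Pooled rules).** *Let $K\le\sqrt n$. There are BS positions within distance $O(n^{-1/6})$ of each other for which every pooled rule, even one that knows the positions, satisfies*
$$\sup_{R\in\mathcal C_r}\ \max_k\ \mathbb E\,D(A_k,R-s_k)\gtrsim\big(n\log(eK)\big)^{-2/3}.$$

*Proof:* See Appendix C.

At $K=\lfloor\sqrt n\rfloor$, FedCover has error $O(1/n)$, whereas pooled rules cannot beat $(n\log n)^{-2/3}$.

**On What the Network Can Learn:** Beyond $\sqrt n$ BSs, classification is limited by each BS's uncertainty about its own position. The shape estimate continues to improve, with two changes of exponent.

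**Theorem 3 (Shape recovery).** *On $\mathcal C_r$,*
$$\mathcal E_{\rm shp}\asymp (Kn)^{-2/3}+(Kn^2)^{-2/5}+(Kn^3)^{-1/3}.$$
*On $\mathcal C$, the lower bound holds for all $K$, and the upper bound holds for $K\le n^3$. The lower bound holds even if all BSs lie in $\mathbb B$.*

*Proof:* See Appendices D and E.

The three regimes are as follows.

| Number of BSs | $\mathcal E_{\rm cls}$ | $\mathcal E_{\rm shp}$ |
|---|---|---|
| $K\le\sqrt n$ | $(Kn)^{-2/3}$ | $(Kn)^{-2/3}$ |
| $\sqrt n\le K\le n^3$ | $1/n$ | $(Kn^2)^{-2/5}$ |
| $K\ge n^3$ | $1/n$ | $(Kn^3)^{-1/3}$ |

To interpret them, consider a boundary bump of width $\rho$ and height $\rho^2$, and note that a BS can locate itself to within about $1/n$. If the bump is taller than $1/n$, the unknown position is harmless. If only its width exceeds $1/n$, the bump is seen through a blur. If it is narrower than $1/n$, it is seen mainly by the rare BSs that have three samples almost wedged against the boundary.

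*Remark 1 (Limitations):* The lower bounds extend by data processing to any noisy channel whose law depends only on $p-s_k$. The upper bounds need the ideal channel, and they search exponentially large families. Th. 2 covers fine-tuning from the minimizer of the FedAvg objective. It does not cover finite runs of FedSwitch, whose iterates may retain BS indices. We do not determine the shape risk for regions with sharp corners when $K\gg n^3$.

## VI. Conclusions

Samples taken from unknown positions are as useful as local samples until there are about $\sqrt n$ BSs. To obtain this gain, a procedure must remember which samples were taken together. Further BSs improve only the shape estimate, first at rate $K^{-2/5}$ and then, beyond $n^3$ BSs, at rate $K^{-1/3}$.

## References

[1] M. Piana, S. Rini, and S. Tomasin, "FedSwitch: Federated region classification from wireless channel measurements," arXiv:2610.03523, 2026.

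[2] S. Chen, Q. Zheng, Q. Long, and W. J. Su, "Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?" *J. Mach. Learn. Res.*, vol. 24, 2023.

[3] J. Baxter, "A model of inductive bias learning," *J. Artif. Intell. Res.*, vol. 12, 2000.

[4] S. Ben-David and R. Schuller, "Exploiting task relatedness for multiple task learning," in *Proc. COLT*, 2003.

[5] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*. Springer, 1993.

[6] V.-E. Brunel, J. M. Klusowski, and D. Yang, "Estimation of convex supports from noisy measurements," arXiv:1804.09879, 2018.

[7] A. Guntuboyina, "Optimal rates of convergence for convex set estimation from support functions," *Ann. Statist.*, vol. 40, 2012.

[8] G. Averkov and G. Bianchi, "Confirmation of Matheron's conjecture on the covariogram of a planar convex body," *J. Eur. Math. Soc.*, vol. 11, 2009.

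[9] G. Bianchi, R. J. Gardner, and M. Kiderlen, "Phase retrieval for characteristic functions of convex bodies and reconstruction from covariograms," *J. Amer. Math. Soc.*, vol. 24, 2011.

[10] J. Bigot and S. Gadat, "A deconvolution approach to estimation of a common shape in a shifted curves model," *Ann. Statist.*, vol. 38, 2010.

[11] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943, 2017.

[12] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[15] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

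## Appendix A: Common Tools

### 1. Geometric Facts

Let $R,R'\in\mathcal C$ and $0<a\lesssim1$.

- **(G1)** $|\partial R+a\mathbb B|\lesssim a$, as for every convex set of bounded diameter. Also $|R\cap(x+a\mathbb B)|\gtrsim a^2$ for $x\in R$, as one sees by shrinking $R$ toward $x$.
- **(G2)** $\min(|t|,1)\lesssim D(R,R+t)\lesssim|t|$. This follows by integrating over chords parallel to $t$.
- **(G3)** If $D=D(R,R')$ is small, then $d_H(R,R')\lesssim D^{1/2}$ by (G1). On $\mathcal C_r$ this improves to $D^{2/3}$, because a disc of radius $r$ in one body protrudes by $d_H$ beyond a support line of the other.
- **(G4)** By [12], each class has a subset $\mathcal N_\eta$ with at most $\exp(C\eta^{-1/2})$ elements that approximates every member, up to translation, within Hausdorff distance $\eta$.

**Lemma 1.** *Let $R\in\mathcal C$. Let $Q$ be a union of at most two compact convex sets, with $\operatorname{diam}Q\lesssim1$ and $|Q|\le|R|+\eta$. Draw $m$ uniform points in $R$. Let $Y$ be the supremum of $D(Q+t,R)$ over the translates that contain all the points, with $Y=0$ if there is none. Then $\mathbb P(Y>y)\lesssim e^{-cmy}$ for $y\ge2\eta+1/m$.*

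*Proof:* Let $T$ be the set of $t$ such that $Q+t$ meets $R$ and $y<D(Q+t,R)\le2y$. By (G2), $\operatorname{diam}T\lesssim y$. Cover $T$ by $O(1)$ discs of radius $c_0y$ with centers $t_0\in T$.

Each $Q+t_0$ misses an area at least $(y-\eta)/2\ge y/4$ of $R$. For small $c_0$, the set $Q+t_0+c_0y\mathbb B$ still misses an area at least $y/8$, by (G1). It therefore contains the sample with probability at most $e^{-cmy}$. Sum over the discs, and then over $y,2y,4y,\dots$. ∎

### 2. A Family of Hard Regions

Let $\rho$ be small, and let $\psi\ne0$ be smooth, odd, and supported in $[-1,1]$. Choose $J\asymp1/\rho$ disjoint angular intervals $[\theta_a-\rho,\theta_a+\rho]$ within $30^\circ$ of the upward direction. For $\omega\in\{\pm1\}^J$, let $R_\omega$ have squared radial function
$$1-\rho^2+c_0\rho^2\sum_a\omega_a\,\psi\big((\theta-\theta_a)/\rho\big).$$
For small $c_0$ the curvature lies in $[1/2,2]$, so $R_\omega\in\mathcal C_r$ by Blaschke's rolling theorem. These regions all have the same area, and
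$$(1-\rho^2)\mathbb B\subset R_\omega\subset\mathbb B.\tag{1}$$
The other $N-1$ regions are fixed unit discs.

Outside the perturbed sector all $R_\omega$ coincide with one disc. Hence $D(R_\omega,R_{\omega'}+t)\gtrsim\min(|t|,1)$. The same quantity is at least $D(R_\omega,R_{\omega'})-C|t|$. Combining the two bounds gives
$$\Delta(R_\omega,R_{\omega'})\asymp D(R_\omega,R_{\omega'})\asymp\rho^3\,\#\{a:\omega_a\ne\omega'_a\}.$$

Call two regions *neighbors* if they differ in one sign. Assouad's lemma [13, Sec. 2.7] yields the following.

**(A)** *If the data laws of any two neighbors are within TV distance $1/2$, then the worst-case risk is $\gtrsim J\rho^3\asymp\rho^2$. This applies to the shape loss and, for fixed positions, to the classification loss.*

For two neighbors, $E$ denotes their symmetric difference, so that $|E|\lesssim\rho^3$.

## Appendix B: Proof of Theorem 1

### 1. Upper Bound

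The replies of the BSs are translation invariant, so we may take all $s_k=0$. Some candidate contains a translate of $R$ and has area at most $|R|+C\eta$. Hence $|\hat R|\le|R|+C\eta$.

For a candidate $Q$ obeying this area bound, let $Y_k(Q)$ be the variable of Lemma 1 at BS $k$. These variables are independent over $k$, and $\mathbb E\,e^{cnY_k(Q)}\le e^{C(n\eta+1)}$. Jensen's inequality and (G4) give
$$\mathbb E\max_Q\frac1K\sum_kY_k(Q)\lesssim\eta+\frac1n+\frac{\eta^{-1/2}}{Kn}\asymp(Kn)^{-2/3}+\frac1n .$$
The loss of BS $k$ is at most $Y_k(\hat R)$. By symmetry, the mean of $Y_k(\hat R)$ does not depend on $k$, so the bound holds at every BS. It also bounds $\mathbb E\,\Delta(\hat R,R)$.

### 2. Lower Bound

With all $s_k=0$, neighbors are within TV distance $CKn\rho^3$. Thus (A) gives the lower bound $(Kn)^{-2/3}$ for both risks.

Next, let all regions be unit discs, and compare $s_1=0$ with $|s_1|=c/n$. For small $c$ the data laws are within TV distance $1/2$. By (G2), the two targets $R-s_1$ are at distance $\gtrsim1/n$. Hence $\mathcal E_{\rm cls}\gtrsim1/n$. ∎

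## Appendix C: Proof of Theorem 2

Let $\rho^3=c_1/(n\log(eK))$ with $c_1$ small. Put $s_k=-4k\rho^2v$, where $v$ is the upward unit vector. We apply (A) to BS 1. Its own data contribute at most $Cn\rho^3$ to the TV distance between two neighbors. It remains to treat the pooled samples of BSs $2,\dots,K$ from Alice's region.

Every $x\in E$ satisfies $\langle x,v\rangle\ge0.8$. For $4\rho^2\le\tau\le1/2$, this gives $|x+\tau v|>1$ and $|x-\tau v|<1-\rho^2$. The sets $E_k=E-s_k$ are therefore disjoint. Under both hypotheses, $E_k$ lies inside the region seen by BS $l$ if $l>k$, and outside it if $l<k$. The disc $G=\mathbb B/4$ lies in all these regions and misses every $E_k$.

Reveal all samples outside $G\cup\bigcup_kE_k$, together with their BS indices. Their law is the same under both hypotheses. Condition on them, and let $n_l$ be the number of remaining samples of BS $l$.

The pooled samples in $G$ are uniform, and their number is determined by the rest of the data. So only the samples in $\bigcup_kE_k$ matter. Each remaining sample falls there with probability $O(K\rho^3)$.

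By [14], $\mathrm{TV}(\mathrm{Bin}(m,q),\mathrm{Poi}(mq))\le q$. At a total cost $O(K^2\rho^3)=O(c_1)$, we may therefore replace these samples by a Poisson process. Its intensity on $E_k$ is
$$\textstyle\sum_{l>k}\lambda_l+\lambda_k\mathbf 1_{R_\omega-s_k}.$$
Here $\lambda_1=0$, and for $l\ge2$ the number $\lambda_l\asymp n_l$ is the same under both hypotheses.

For Poisson processes, $H^2$ is at most the squared $L^2$ distance between the square roots of the intensities. Thus
$$H^2\lesssim\rho^3\sum_{k\ge2}\frac{n_k^2}{\sum_{l\ge k}n_l},$$
with $0/0=0$. By counting the samples in $G$, we see that $\sum_{l>k}n_l$ stochastically dominates $\mathrm{Bin}((K-k)n,c)$. Since $\mathbb E(1+\mathrm{Bin}(m,c))^{-1}\le1/(cm)$, the $k$-th term has mean $O(n/(K-k+1))$. Hence $\mathbb EH^2\lesssim n\rho^3\log(eK)=c_1$.

As $\mathrm{TV}\le H$, (A) applies for small $c_1$ and gives the claim. ∎

## Appendix D: Proof of Theorem 3, Lower Bound

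The first term was obtained in Appendix B. For the other two, draw the positions independently and uniformly from $\mathbb B$. We prove that, for neighbors $R,R'$, the data of one BS satisfy
$$H^2\lesssim n^3\rho^5\zeta=\min(n^2\rho^5,\,n^3\rho^6),\qquad\zeta=\min(\rho,1/n).\tag{2}$$
Since $H^2$ is subadditive over BSs, the theorem then follows from (A) with $\rho=c\max\{(Kn^2)^{-1/5},(Kn^3)^{-1/6}\}$.

Revealing the position gives $H^2\lesssim n\rho^3$, which implies (2) if $n\rho^2>1$. Assume from now on that $n\rho^2\le1$.

### 1. Cancellation

Subtract the known centers from the samples of the other regions, and regard the BS position as one more point. The data are then $M=Nn+1$ independent points modulo a common translation. Of these, $n$ are uniform on $R$ and the rest are uniform on $\mathbb B$.

The density at a class $x$ is $a(x)/V$, where
$$a(x)=\big|\{t:x+t\in R^n\times\mathbb B^{M-n}\}\big|,\qquad V=|R|^n\pi^{M-n}.$$
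Define $a'$ likewise for $R'$; the constant $V$ is unchanged. Telescoping gives
$$a-a'=\sum_{i\le n}\int(\mathbf 1_R-\mathbf 1_{R'})(x_i+t)\prod_{j\ne i}\mathbf 1_{R_{ij}}(x_j+t)\,dt,\tag{3}$$
with $R_{ij}\in\{R,R',\mathbb B\}$.

Call $i$ *active* if the product is not constant on $\{t:x_i+t\in E\}$. Inactive terms vanish because $|R|=|R'|$. Put $\Phi=|a-a'|/\max(a,a')\le1$, with $0/0=0$. Since $(\sqrt a-\sqrt{a'})^2\le\Phi|a-a'|$, we get
$$H^2\lesssim\rho^3\sum_{i\le n}\mathbb E_i\big[\Phi\,\mathbf 1\{i\text{ active}\}\big].\tag{4}$$
Under $\mathbb E_i$, the point $u_i$ is uniform on $E$, and the other points $u_j$ are independently uniform on $R_{ij}$. It suffices to bound each expectation by $Cn^2\rho^2\zeta$.

Fix $u_i$, and put $e=u_i/|u_i|$. For $j\ne i$, put
$$e_j=\frac{u_j}{|u_j|},\qquad d_j=1-|u_j|,\qquad\sigma_j=\frac{|e+e_j|}2,\qquad z_j=\frac{d_j}{\sigma_j}.$$
Let $C_1$ be large, and discard the event that $|\langle u_j,e\rangle|\ge1-C_1\rho^2$ for some $j\ne i$. Its probability is $O(n\rho^3)$, and $n\rho^3\le n^2\rho^2\zeta$. Off this event, two facts hold.

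First, only the $i$-th term of (3) can be nonzero. Indeed, $u_l+t\in E$ and $u_i+t\in\mathbb B$ together force $\langle u_l,e\rangle\ge1-C\rho^2$. Thus $|a-a'|\lesssim\rho^3$.

Second, suppose that $i$ is active. Then some $t$ with $|t|\lesssim\rho$ and $|\langle t,e\rangle|\lesssim\rho^2$ moves some $u_j$ out of $R_{ij}$. By (1), $d_j\lesssim\sigma_j\rho+\rho^2$. Points with $\sigma_j\le\rho$ and $d_j\lesssim\rho^2$ have been excluded. So the index $j$ that minimizes $z_j$ satisfies
$$z_j\lesssim\rho,\qquad\sigma_j>\rho.\tag{5}$$

### 2. The Set of Feasible Translations

Let $j$ be this minimizer. Write $\sigma=\sigma_j$, $d=\min_{l\ne i,j}d_l$, and $\ell=\min(\sigma,d/2)$.

The unit vector $v=-(e+e_j)/(2\sigma)$ has inner product $-\sigma$ with both $e$ and $e_j$. Hence $|e+\ell v|$ and $|e_j+\ell v|$ are at most $1-\sigma\ell/2$. The convex set $T=\{t:u+t\in\mathbb B^M\}$ therefore contains the disc with center $\ell v$ and radius $\sigma\ell/2$. It also contains $0$, so $|T|\gtrsim\sigma\ell^2$.

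By (1), both $a$ and $a'$ lie between $|T|$ and the area of $\{t:t+\rho^2\mathbb B\subset T\}$. If $\sigma\ell\ge4\rho^2$, the latter set contains a copy of $T$ scaled by $1-2\rho^2/(\sigma\ell)$. Together with $|a-a'|\lesssim\rho^3$, this gives
$$\Phi\lesssim\frac{\rho^2}{\sigma}\,\kappa(\ell),\qquad\kappa(\ell)=\min\Big(\frac1\ell,\frac{\rho}{\ell^2}\Big).\tag{6}$$
If $\sigma\ell<4\rho^2$, then $\ell<2\rho$ and the right side of (6) is $\gtrsim1$. So (6) holds in both cases.

### 3. Integration

We have $\kappa(\ell)\lesssim\kappa(\sigma)+\kappa(d)$. Write $\sigma=|\sin(\theta/2)|$, where $\theta$ is the angle between $e_j$ and $-e$. The law of $u_j$ is bounded by $C\sigma\,d\theta\,dz$, and this factor $\sigma$ cancels the one in (6).

For $y\le1$, each of $\mathbb P(z_l<y)$ and $\mathbb P(d_l<y)$ is at least $cy-C\rho^2$. Recall that $n\rho^2\le1$, and note that $M-3\gtrsim n$. Summing over $j$ and using (5), the term $\kappa(\sigma)$ contributes at most
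$$Cn\rho^2\int_{\sigma>\rho}\kappa(\sigma)\,d\theta\int_0^{C\rho}e^{-cnz}dz\lesssim n\rho^2\zeta .$$

For the term $\kappa(d)$, sum also over the index $l$ that attains $d$, and write $y=d_l$. The remaining points respect both minima with probability $O(e^{-cn(z+y)})$.

Since $z\le z_l=y/\sigma_l$, the integral over $z$ is $O(\min(\zeta,y/\sigma_l))$. This minimum is at most $\sqrt{\zeta y/\sigma_l}$, which is integrable over the direction of $u_l$. The contribution is therefore at most
$$Cn^2\rho^2\int_0^1\kappa(y)\min\big(\zeta,\sqrt{\zeta y}\big)e^{-cny}dy\lesssim n^2\rho^2\zeta .$$
For the last step, split the integral at $y=\zeta$. Below $\zeta$, use $\kappa(y)\le1/y$. Above $\zeta$, use $\kappa(y)\le\rho/y^2$ if $\zeta=\rho$, and the exponential factor if $\zeta=1/n$. With (4), this proves (2). ∎

## Appendix E: Proof of Theorem 3, Upper Bound

We use only the samples from Alice's region. Let $\Psi(\Delta)=\min(1,\,n^2\Delta^2,\,n^3\Delta^{5/2})$.

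**Lemma 2.** *There is a constant $C_0$ with the following property. Let $R,R'\in\mathcal C$ and $\Delta=\Delta(R,R')>0$. Assume that $\Delta\ge C_0/n^2$ or that $R,R'\in\mathcal C_r$. Then there is a test between $R$ and $R'$ with error probability at most $e^{-cK\Psi(\Delta)}$. This bound holds for all positions, and for every true region within Hausdorff distance $c\Delta$ of a translate of $R$ or of $R'$.*

Steps 1–4 prove the lemma, and Step 5 deduces the theorem. All statistics are translation invariant, so we compute their laws with unshifted samples. Let $\Delta_0$ be a small constant.

### 1. Distant Pairs

Suppose that $\Delta\ge\Delta_0$ and, by symmetry, that $|R'|\le|R|$. By (G1), no translate of $R'+a\mathbb B$ contains $R$ when $a=c\Delta_0$. By Helly's theorem, some three points of $R$ fit in no such translate. Any three points within distance $a$ of these fit in no translate of $R'$.

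Consider the event that the first three samples fit in no translate of $R'$. It has probability $\gtrsim1$ under $R$, by (G1), and probability $0$ under $R'$. Its probability is Lipschitz in the region with respect to $D$. Hoeffding's inequality gives the required test.

### 2. From a Counting Statistic to a Test

Assume from now on that $\Delta<\Delta_0$, and translate $R'$ so that $D(R,R')=\Delta$. Put $\Omega=(R\cup R')+\Delta\mathbb B$.

Suppose we have $m\le n$, $j\in\{1,3\}$, a number $a$ with $\Delta\lesssim a\lesssim1/m$, and a set $L$ with $|L|\lesssim a$. Let $W$ count the points in $L$ among $m$ samples, and write $(W)_j$ for the falling factorial. Suppose also that a translation-invariant statistic $S$ of these samples satisfies
$$|S|\le(W)_j\ \text{ on }\Omega^m,\qquad\mathbb E_RS-\mathbb E_{R'}S\gtrsim\gamma:=m\Delta(ma)^{j-1}.\tag{7}$$

For independent points with bounded densities, $\mathbb E(W)_j^2\lesssim(ma)^j$. If one point is fixed, the bound becomes $(ma)^{j-1}$. Now change the sampling law one coordinate at a time. For $Q,Q'\in\mathcal C$ contained in $\Omega$, and any $G$ with $|G|\le(W)_j^2$, this gives
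$$|\mathbb E_QG-\mathbb E_{Q'}G|\lesssim m\,D(Q,Q')\,(ma)^{j-1}.\tag{8}$$

Let $S_T$ be $S$ clipped to $[-T,T]$. Since $|S-S_T|\le(W)_j^2/T$, (8) shows that $S_T$ retains a gap $\gtrsim\gamma$ when $T$ is a large constant. Again by (8), perturbing the region by $c\Delta$ moves the mean of $S_T$ by at most a quarter of this gap.

Compare the average of $S_T$ over the BSs with the midpoint of its two means. By Bernstein's inequality, the error probability is at most
$$\exp\big(-cK\gamma^2/(ma)^j\big).\tag{9}$$

### 3. The Range $\Delta\ge C_0/n^2$

Let $m=\min(n,\lfloor1/\Delta\rfloor)$ and $w=C_2/m$. Call the first $\lfloor m/2\rfloor$ samples the *frame*, and the next $\lceil m/2\rceil$ the *probes*.

Consider the set of translations that move the frame into $\Omega$. *Select* the frame if this set is nonempty and has diameter at most $w$, and let $Z$ be its lexicographically smallest element. The shifted probes $x_i+Z$ are translation invariant. On $\Omega^m$ the set contains $0$, so selection implies $|Z|\le w$.

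Fix $C_2$ large. By Lemma 1 and (G2), selection then has probability at least $1/2$ under both $R$ and $R'$. Taking $C_0$ large and $\Delta_0$ small makes $w^2/\Delta$ as small as we wish.

Under $R$, a shifted probe has subprobability density $\alpha F$ on the selection event, where
$$F=\mathbb E_R[\mathbf 1_{R+Z}\mid\text{selection}],\qquad\alpha\asymp1.$$
Define $\alpha'$ and $F'$ likewise under $R'$. By (G3), we can choose the origin so that $0.4\,\mathbb B\subset R\cap R'$. Put
$$O=\{F\ne F'\}\cup\sqrt w\,\mathbb B,\qquad L=O+w\mathbb B.$$
A point where $F\ne F'$ lies in the symmetric difference of the regions or within $w$ of one of their boundaries. Hence $|L|\lesssim w$.

On selection, let $S$ be the sum of $\mathbf 1_O\operatorname{sign}(\alpha F-\alpha'F')$ over the shifted probes. Otherwise let $S=0$. Then $|S|\le W$ on $\Omega^m$, and the gap in (7) equals $\lceil m/2\rceil I$, where $I=\int_O|\alpha F-\alpha'F'|$.

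On $\sqrt w\,\mathbb B$ we have $F=F'=1$, so $w|\alpha-\alpha'|\le I$. Consequently
$$\|F-F'\|_1\lesssim I+|\alpha-\alpha'|\,|O|\lesssim I.$$

It remains to remove the blur. Let $z$ and $z'$ be the conditional means of $Z$ under $R$ and $R'$. Let $g$ be the concave function describing the upper boundary of $R$. For $|x|\le0.1$,
$$\int_0^\infty F(x,y)\,dy=\mathbb E_R[g(x-Z_1)+Z_2\mid\text{selection}].$$
This differs from $g(x-z_1)+z_2$ by $O(w^2)$ in $L^1[-0.1,0.1]$. Indeed, the first-order term has mean zero, and the slope of $g$ has bounded variation on $[-0.2,0.2]$.

The same holds for $R'$, and in every direction. A bounded number of the resulting half-strips cover both bodies. Hence
$$\Delta\le D(R+z,R'+z')\lesssim I+w^2,$$
and so $I\gtrsim\Delta$. This is (7) with $j=1$ and $a=1/m$. The exponent in (9) is of order $K\min(1,n^2\Delta^2)$.

### 4. The Range $\Delta<C_0/n^2$

Here $R,R'\in\mathcal C_r$. Put $\rho=c_1\sqrt\Delta$ and $\delta=\Delta^{2/3}$, so that $d_H(R,R')\lesssim\delta$ by (G3). We choose $c_1$ small, and then $\Delta_0$ so small that $\delta/\rho$ is small.

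Let $f(x)=\operatorname{dist}(x,R^\circ)-r$, and define $f'$ likewise for $R'$. These functions are convex, and $R=\{f\le0\}$. In a fixed neighborhood of $\partial R$, their gradients are Lipschitz unit vectors. Since $|f-f'|\lesssim\delta$, we have $|\nabla f-\nabla f'|\lesssim\sqrt\delta$ there.

Write $u(b)$ for the outer normal at $b\in\partial R$. Arc length and normal angle satisfy $db\ge r\,d\theta$.

*Finding an arc that no translation explains.* For $i$ modulo $36$, let $\Gamma_i$ be the arc of $\partial R$ whose normal angle is within $10^\circ$ of $10i^\circ$. For a large constant $C_3$, let
$$\mu_i=\min_{|v|\le C_3\delta}\int_{\Gamma_i}|f'(b+v)|\,db,$$
with minimizer $v_i$. We claim that $\mu:=\max_i\mu_i\gtrsim\Delta$.

On $\Gamma_i\cap\Gamma_{i+1}$,
$$f'(b+v_i)-f'(b+v_{i+1})=\langle u(b),v_i-v_{i+1}\rangle+O\big(\sqrt\delta\,|v_i-v_{i+1}|\big).$$
The normals on this overlap span $10^\circ$. Integrating absolute values therefore gives $|v_i-v_{i+1}|\lesssim\mu$, and so $\int_{\partial R}|f'(b+v_1)|\,db\lesssim\mu$.

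Near $\partial R$, the function $f'(\cdot+v_1)$ has slope at least $1/2$ along each normal line. The boundary of $R'-v_1$ thus crosses the normal at $b$ within distance $2|f'(b+v_1)|$ of $b$. Hence $\Delta\le D(R,R'-v_1)\lesssim\mu$, as claimed.

*Wedged triples.* Fix $i$ with $\mu_i\gtrsim\Delta$. Consider the triples
$$x=(b_1-h\,u(b_1),\ b_2,\ b_3),$$
where $b_1\in\Gamma_i$, $b_2\in\Gamma_{i+12}$, $b_3\in\Gamma_{i+24}$, and $h\in[\rho/2,\rho]$. The three normals are about $120^\circ$ apart. Let $\mathcal L$ be the set of translation classes of these triples, in the coordinates $(x_3-x_2,\,x_1-x_2)$.

Chords of $\Gamma_{i+12}$ and of $\Gamma_{i+24}$ are uniformly transversal, so $b_3-b_2$ determines $b_2$ and $b_3$. The parametrization of $\mathcal L$ by $(b_1,b_2,b_3,h)$ is therefore injective. It is Lipschitz, with Jacobian $\asymp1$.

Under $R$, the density of a class is
$$p=|R|^{-3}\,\big|\{v:f(x_l+v)\le0,\ l=1,2,3\}\big|.$$
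By convexity, this set lies in the triangle obtained by linearizing the three constraints, which has diameter $O(\rho)$. The set contains the same triangle with its sides moved inward by $O(\rho^2)$. Thus
$$p=Ah^2+O(\rho^3),$$
where $A\asymp1$ does not depend on $h$.

For $R'$, the inverse function theorem gives $v_0=v_0(b_2,b_3)$ with $|v_0|\le C_3\delta$ and $f'(b_2+v_0)=f'(b_3+v_0)=0$. Put $\xi=f'(b_1+v_0)=O(\delta)$. Then $f'(x_1+v_0)=\xi-\beta h+O(\rho^2)$, with $\beta\in[1/2,1]$. The same triangle argument, applied at $x+v_0$, gives
$$p'=A'(\beta h-\xi)^2+O(\rho^3),$$
where $A'\asymp1$, $\beta$ and $\xi$ do not depend on $h$.

The polynomial $Ah^2-A'(\beta h-\xi)^2$ has linear coefficient $2A'\beta\xi$. By equivalence of norms on quadratic polynomials,
$$\int_{\rho/2}^{\rho}|p-p'|\,dh\ge c\rho^2|\xi|-C\rho^4 .$$
Integrate first over $b_1$, using $\int|\xi|\,db_1\ge\mu_i$, and then over $b_2$ and $b_3$. For small $c_1$ we obtain
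$$\int_{\mathcal L}|p-p'|\gtrsim\rho^2(c\Delta-C\rho^2)\gtrsim\Delta^2 .$$

*The statistic.* Let $S$ be the sum of $\mathbf 1_{\mathcal L}\operatorname{sign}(p-p')$ over all ordered triples of distinct samples. Its gap is $\gtrsim n^3\Delta^2$.

Suppose that a translate $x+v$ of a wedged triple lies in $\Omega^3$. Then $f(x_l+v)\lesssim\delta$, and convexity gives $\langle u(b_l),v\rangle\le C\rho$ for all three normals. Hence $|v|\lesssim\rho$, and all three points lie in $L=\partial R+C\rho\mathbb B$.

This is (7) with $m=n$, $j=3$ and $a=\sqrt\Delta$. The exponent in (9) is of order $Kn^3\Delta^{5/2}$, which completes the proof of Lemma 2.

### 5. Combining the Tests

We use a tournament in the manner of Le Cam and Birgé [15]. Let
$$\eta=\max\{(Kn^2)^{-2/5},(Kn^3)^{-1/3}\},$$
and let $C_4\ge C_0$ be a large constant. If $K<C_4^{5/2}\sqrt n$, Appendix B already gives shape error $O((Kn)^{-2/3})$. Otherwise, checking the three terms of $\Psi$ shows that $K\Psi(C_4\eta)\ge C_4^2\eta^{-1/2}$.

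Run the test of Lemma 2 on every pair in $\mathcal N_\eta$ at shape distance at least $C_4\eta$. Output an element that wins all its tests, or an arbitrary element if there is none.

Let $R_0\in\mathcal N_\eta$ approximate the true region. By (G4), $R_0$ wins all its tests except with probability
$$\exp\big(C\eta^{-1/2}-cC_4^2\eta^{-1/2}\big)\lesssim\eta.$$
When it does, every undefeated element is within $C_4\eta$ of $R_0$. The loss is bounded, so its expectation is $O(\eta)$. This proves the upper bound on $\mathcal C_r$.

Finally, if $K\le n^3$ then $\eta\ge n^{-2}$. Every tested pair then has $\Delta\ge C_0/n^2$, so the same argument applies on $\mathcal C$. ∎
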